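# Order-Optimal Congestion Control for Networks of Time-Varying Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Alizadeh and Anderson bounded the tradeoff between utilization and queuing delay on one link whose capacity changes by a random factor every round trip. In a network, a change at one link also alters the fair rates of flows that are many round trips away. We determine the worst-case cost of this effect, up to constant factors, for proportional fairness in a synchronous fluid model.

Suppose each capacity changes by at most a factor of 3/2 per round trip. Let $\sigma$ bound the conditional root-mean-square relative change, let $\nu\le\sigma$ bound the mean size of its predictable part, and put $\eta=\sigma^2+\nu$. Take $\sigma$ small, and a mean delay budget of $d$ round trips between constant multiples of $\sigma$ and $\eta^{1/3}$. The smallest average relative loss of rate that a distributed protocol can guarantee is then

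$$\Theta\big(\eta^{2/3}+\min\{\sigma^{1/2}\eta^{1/4},\ \eta/d\}\big).$$

The constants depend only on the maximum route length $L\ge2$. The lower bound allows unlimited signalling along routes. The matching control law needs no knowledge of the topology. When $\nu=O(\sigma^2)$, it keeps both loss and delay at the single-link order $O(\sigma)$ in networks of any size.

## 1 Introduction

A congestion control protocol must learn how much capacity the links have and decide how to divide it. With fixed capacities the second task is well understood: links post prices, senders react, and the rates converge to the proportionally fair allocation [8, 12]. Cellular links and class-based schedulers, however, can change the available capacity in every round trip. A protocol then never converges, and what matters is how far behind it runs.

Goyal, Alizadeh and Anderson [7] studied this question for one link with capacity $\mu(t)=\mu(t-1)X_t$. They proved a bound that applies to every causal protocol. For independent, identically distributed factors $X_t$, they showed that a discounted sum of delay and underutilization is minimized by a sending rate of the form

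$$s(t)=\big(C\mu(t-1)-Q(t-1)/T\big)^+, \tag{1}$$

where $Q$ is the queue length and $T$ is the base round trip time.

This leaves open what happens with many bottlenecks. When one capacity changes, the flows on that link adjust. That frees or uses capacity on their other links, so further flows must adjust. Such a chain can be arbitrarily long, and news moves along it at one link per round trip. Tracking guarantees derived from a convergence rate therefore deteriorate as the network grows.

We ask whether link statistics alone determine a tradeoff that can be guaranteed in every network. For proportional fairness, routes of bounded length and slowly varying links, we show that they do. We find this tradeoff, up to constant factors, over a range of small delay budgets.

### 1.1 Key Findings

Two statistics matter (§3). The *volatility* $\sigma$ is the size of the relative change in capacity per round trip. The *drift* $\nu\le\sigma$ is the size of its conditional mean. Define

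$$\eta=\sigma^2+\nu,\qquad \Lambda(d)=\eta^{2/3}+\min\{\sigma^{1/2}\eta^{1/4},\ \eta/d\}. \tag{2}$$

The findings below assume routes of at most $L$ links, sufficiently small $\sigma$, and a delay budget $3L\sigma\le d\le k_0\eta^{1/3}$, where $k_0$ is an absolute constant.

**A bound for all distributed protocols (§4.1).** On some network, every protocol with mean queuing delay at most $d$ loses an $\Omega(\Lambda(d))$ fraction of the fair rates on average. One time-varying link and routes of at most two links suffice.

**A control law that meets the bound (§4.3).** One protocol has delay at most $d$ and loss $O(\Lambda(d))$ on every network. The constant depends on $L$. It does not depend on the number of links or flows, the weights, the capacities, or the correlations between links. The guarantee holds from a cold start, over every horizon of at least $\sigma^{-2}$ round trips.

**Three regimes (§5).** At the smallest budget, $d=3L\sigma$, and for $L\ge2$, the optimal worst-case loss is as follows.

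| Drift | Optimal loss |
|---|---|
| $\nu\le\sigma^2$ | $\Theta(\sigma)$ |
| $\sigma^2\le\nu\le\sigma^{6/5}$ | $\Theta(\sigma^{1/2}\nu^{1/4})$ |
| $\sigma^{6/5}\le\nu\le\sigma$ | $\Theta(\nu^{2/3})$ |

A central controller loses $O(\sigma)$ in all three cases. Distributed control thus costs more than a constant factor, in the worst case, exactly when the drift is much larger than $\sigma^2$.

## 2 Related Work

**Time-varying links.** The multiplicative link model, the delay metric and the rule (1) come from [7], which treats one bottleneck. We use (1) as an admission budget at each link, and Lemma 3 adapts the load argument of [7]. ABC [6] penalizes only the backlog above a threshold, as one setting of our law does.

**Proportional fairness with fixed capacities.** Link prices and the dual function are due to Kelly, Maulloo and Tan [8] and Low and Lapsley [12]. Accelerated algorithms, and algorithms whose running time is nearly or fully independent of the range of capacities, are known [1, 5, 13]. These results bound the time needed to solve one fixed instance.

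**Stochastic network optimization.** Queue-based methods give utility–delay tradeoffs for random channels [14] and for arbitrary ones [15], and momentum can improve them [11]. They compare time-averaged throughput with a stationary or look-ahead benchmark. Their queue bounds depend on the network and grow as the utility gap shrinks. We compare with the fair allocation of each round trip, and our queues hold a small fraction of a round trip on average.

**Tracking a moving optimum.** The closest analyses are those of price adjustment in dynamic Fisher markets by Cheung, Hoefer and Nakhe [3] and Cole and Tao [4]. See [17] for time-varying convex programs in general. The standard argument divides the largest one-step perturbation of a potential by a linear convergence rate. Proportional fairness corresponds to a Leontief market, where price adjustment has no uniform linear rate [2]. We also use a dual potential, but no convergence rate. Our potential is linear in the capacities, so zero-mean changes leave its expectation unchanged.

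**Borrowed techniques.** Our price update is a clipped, logarithmic version of Peaceman–Rachford reflection [10]. Safeguarding over-relaxation with a potential appears in [18], and energy arguments for flow control appear in [19]. Paths are a standard source of lower bounds in distributed optimization [16]. The quadratic potential in Lemma 6 follows Kingman [9].

## 3 Preliminaries

**Model.** Time is discrete, and one step is one base round trip, so $T=1$. There are finitely many links $\ell$ and flows $f$. Flow $f$ has a fixed route of $L_f$ links, with $1\le L_f\le L$, and we write $\ell\in f$ for the links on it. The flows have weights $w_f>0$ that sum to one. Every link carries some flow. Put $W_\ell=\sum_{f\ni\ell}w_f$, so that $\sum_\ell W_\ell\le L$.

In step $t$, flow $f$ sends at rate $s_f(t)\ge0$. As in the usual fluid model [12], each link sees the source rates of its flows:

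$$y_\ell(t)=\sum_{f\ni\ell}s_f(t),\qquad Q_\ell(t)=\big(Q_\ell(t-1)+y_\ell(t)-\mu_\ell(t)\big)^+,\qquad Q_\ell(0)=0.$$

**Link variability.** The capacities $\mu_\ell(t)=\mu_\ell(t-1)X_\ell(t)$ are unaffected by the protocol. They are adapted to a common filtration $\mathcal F_t$, which may include hidden link state. The initial capacities lie in a compact subset of $(0,\infty)$. Let $\delta_\ell(t)=E[X_\ell(t)-1\mid\mathcal F_{t-1}]$.

**Definition 1.** For $\sigma>0$, the capacities are *$(\sigma,\nu)$-regular* if, for all $\ell$ and $t$,

$$X_\ell(t)\in[2/3,\,3/2],\qquad E[(X_\ell(t)-1)^2\mid\mathcal F_{t-1}]\le\sigma^2,\qquad E|\delta_\ell(t)|\le\nu .$$

Since $|\delta_\ell(t)|\le\sigma$, we always take $0\le\nu\le\sigma$. We assume no independence, stationarity or Markov property.

**Metrics.** The proportionally fair value in step $t$ is

$$F(t)=\max\Big\{\sum_f w_f\log x_f:\ \sum_{f\ni\ell}x_f\le\mu_\ell(t)\text{ for all }\ell\Big\}.$$

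The *loss* and the *queuing delay* are

$$U(t)=F(t)-\sum_f w_f\log s_f(t),\qquad q(t)=\sum_f w_f\sum_{\ell\in f}\frac{Q_\ell(t)}{\mu_\ell(t)} .$$

Thus the protocol does as well as the fair allocation would with all capacities multiplied by $e^{-U(t)}$. For one flow on one link with an empty queue, $1-e^{-U(t)}$ is the underutilization of [7]. Let $\bar U(N)$ and $\bar q(N)$ be the averages of $E[U(t)]$ and $E[q(t)]$ over $1\le t\le N$. Let $\bar U$ and $\bar q$ be their upper limits as $N\to\infty$.

**Algorithms.** We consider protocols that communicate along routes.

**Definition 2.** A *distributed protocol* works as follows in each step. Every sender chooses its rate and sends messages to the links on its route. Every link then observes these messages and rates, its current capacity and its queue, and replies to its senders. Messages, memory and computation are unrestricted, and shared randomness is allowed. Step 0 is one such exchange with no data.

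**Three elementary facts.** Given prices $p_\ell\ge0$ with route prices $P_f=\sum_{\ell\in f}p_\ell>0$, the inequality $\log x\le\log(w_f/P_f)+P_fx/w_f-1$ gives

$$F(t)\le\sum_\ell p_\ell\mu_\ell(t)-1+\sum_f w_f\log(w_f/P_f). \tag{3}$$

Let $z_\ell=\log\mu_\ell$. An allocation that is feasible at time $t$ becomes feasible at time $t'$ when each $x_f$ is multiplied by $\min_{\ell\in f}\mu_\ell(t')/\mu_\ell(t)$. Hence

$$|F(t)-F(t')|\le\sum_\ell W_\ell\,|z_\ell(t)-z_\ell(t')|. \tag{4}$$

Finally, $\log X$ is the sum of the martingale difference $X-1-\delta$, the drift $\delta$, and a remainder of size at most $(X-1)^2$. Hence

$$E|z_\ell(t+j)-z_\ell(t)|\le\sigma\sqrt j+j\eta. \tag{5}$$

## 4 Networks of Time-Varying Links

### 4.1 Performance Bound

**Theorem 1.** *There are absolute constants $k_0,k_1>0$ with the following property. Let $\nu\le\sigma\le k_0$ and $\sigma\le d\le k_0\eta^{1/3}$. Then there is a network with $(\sigma,\nu)$-regular capacities, one time-varying link and routes of at most two links, on which every distributed protocol with $\bar q\le d$ has*

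$$\bar U\ge k_1\Lambda(d).$$

*The protocol may know the network and the law of its capacities.*

The main construction is a chain in which every link is worth saturating. Only the last flow can absorb a change at the first link, and it hears of the change late.

#### 4.1.1 Proof

For $n\ge2$, take links $0,\dots,n$ and flows $0,\dots,n$. Flow $i<n$ uses links $i$ and $i+1$, and flow $n$ uses only link $n$. Flow 0 has weight $1/2$ and every other flow has weight $1/(2n)$. The capacities are

$$\mu_0(t)=n+Z(t),\qquad \mu_1=n+1,\qquad \mu_i=2\ \ (1<i<n),\qquad \mu_n=3,$$

where $Z(t)=\cos\varphi(t)/(16n)$. The phase $\varphi(0)$ is uniform on $[0,2\pi)$, and $\varphi$ moves by $\pm\omega$ in each step. For $\nu>0$ we use two versions.

* **Walk.** The signs are independent and fair, $\omega=n\sqrt\nu$, and $\sqrt\nu/\sigma\le n\le\nu^{-1/3}$.
* **Ramp.** One independent fair sign is used throughout each block $jn<t\le(j+1)n$. Here $\omega=1/n$ and $n=\lceil\nu^{-1/3}\rceil$.

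Let $\mathcal F_t$ be generated by $\varphi(0),\dots,\varphi(t)$ and the protocol's randomness. We measure the uncertainty over $n$ steps by

$$\Gamma(t)=\inf_Y E\Big|\frac1n\sum_{j=1}^nZ(t+j)-Y\Big|,\qquad \Gamma=\liminf_{N\to\infty}\frac1N\sum_{t<N}\Gamma(t),$$

where $Y$ ranges over $\mathcal F_t$-measurable variables.

**Lemma 1.** *In both versions, every distributed protocol with $\bar q<\infty$ satisfies $8n\bar U\ge\Gamma-18\bar q$.*

*Proof.* The rates

$$x_0=n+Z,\qquad x_i=1+(-1)^iZ\ \ (0<i<n),\qquad x_n=2+(-1)^nZ$$

saturate all links. Define $\lambda_n=1/x_n$, then $\lambda_i=1/x_i-\lambda_{i+1}$ for $0<i<n$, and $\lambda_0=n/x_0-\lambda_1$. With link prices $\lambda_i/(2n)$, each route price equals $w_f/x_f$.

At $Z=0$ every $\lambda_i$ equals $1/2$. Each $\lambda_i$ is a signed sum of at most $n+1$ of the terms $1/x_j$ and $n/x_0$. Its first two derivatives in $Z$ are therefore at most $2n$ and $4n$ in absolute value. It follows that $\lambda_i\in[3/8,5/8]$. As a function of $\varphi$, its first two derivatives are at most $1/8$ and $1/4$ in absolute value. The walk has symmetric steps with $\omega^2\le1/n$, and the ramp has $\omega=1/n$. In both cases

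$$\big|E[\lambda_i(t+1)-\lambda_i(t)\mid\mathcal F_t]\big|\le1/n. \tag{6}$$

Let $I_i(t)=\mu_i(t)-y_i(t)+Q_i(t)-Q_i(t-1)\ge0$ be the idle capacity. Write $I=\sum_iI_i$ and $Q=\sum_iQ_i$. Since $x$ is feasible and $\log(x/s)\ge1-s/x$,

$$2nU(t)\ge\sum_i\lambda_i(t)\big(\mu_i(t)-y_i(t)\big)=\sum_i\lambda_i(t)\big(I_i(t)-Q_i(t)+Q_i(t-1)\big).$$

Summation by parts and (6) give

$$2n\sum_{t\le N}EU(t)\ge\frac14\sum_{t\le N}EI(t)-\frac1n\sum_{t\le N}EQ(t)-EQ(N). \tag{7}$$

We now bound the idle capacity from below. Every two-link flow cancels in an alternating sum over the links:

$$\sum_i(-1)^i\big(\mu_i(t)-y_i(t)\big)=Z(t)-(-1)^ns_n(t)+\text{constant}.$$

Information advances one link per step, so $s_n(t+1),\dots,s_n(t+n)$ are $\mathcal F_t$-measurable. Summing the identity over these $n$ steps gives

$$n\Gamma(t)\le\sum_{j=1}^nEI(t+j)+EQ(t)+EQ(t+n).$$

Summing over $0\le t\le N-n$ gives

$$\sum_{t\le N}EI(t)\ge\sum_{t\le N-n}\Gamma(t)-\frac2n\sum_{t\le N}EQ(t).$$

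Every link has $W_i/\mu_i\ge1/(3n)$, so $Q\le3nq$. Substitute these bounds into (7) and divide by $N$. Because $\bar q<\infty$, we can let $N\to\infty$ along a sequence on which $EQ(N)$ is bounded. This gives $2n\bar U\ge\Gamma/4-9\bar q/2$. ∎

**Lemma 2.** *Both versions are $(\sigma,\nu)$-regular. The walk has $\Gamma\ge10^{-3}\sqrt{\nu n}$, and the ramp has $\Gamma\ge10^{-3}/n$.*

**Lemma 3.** *If $\sigma\le d\le1/24$, there is a single $(\sigma,0)$-regular link with one flow on which $\bar q\le d$ implies $\bar U\ge\sigma^2/(100d)$.*

Both lemmas are proved in Appendix A. We now finish the proof of Theorem 1, writing $k$ for positive absolute constants.

If $\nu\le\sigma^2$, then $\Lambda(d)\le2\eta/d\le4\sigma^2/d$, and Lemma 3 suffices.

Suppose $\nu>\sigma^2$, so that $\eta<2\nu$. For small $k_0$ the ramp has $18d\le\Gamma/2$, and Lemma 1 gives $\bar U\ge k\nu^{2/3}$. Next take

$$n=\big\lceil\max\{\sqrt\nu/\sigma,\ (36000\,d)^2/\nu\}\big\rceil\ge2 .$$

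Then $\sqrt{\nu/n}\ge k\min\{\sigma^{1/2}\nu^{1/4},\nu/d\}$. If $n\le\nu^{-1/3}$, the walk has $18d\le\Gamma/2$, and Lemma 1 gives $\bar U\ge k\sqrt{\nu/n}$. Otherwise $\sqrt{\nu/n}\le\nu^{2/3}$, which the ramp already covers. In either case one of the networks forces $\bar U\ge k_1\Lambda(d)$. ∎

### 4.2 Can a Distributed Protocol Meet the Bound?

We first explain the design informally. Think of the right side of (3) as an energy. It is linear in the capacities, so a capacity change with conditional mean zero adds no energy on average, and drift adds about $\nu$ per step. Its floor $F(t)$ falls by at most $O(\eta)$ per step over long periods. If price updates never increase the energy, they can therefore dissipate only $O(\eta)$ per step, *whether or not the prices converge*.

We want a small dissipation to imply a small error. With ordinary gradient steps, the dissipation is about the square of the mismatch between load and capacity. This bounds the mismatch by $\sqrt\eta$, which is not enough to meet Theorem 1 in general.

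Instead, links and senders will *reflect* any disagreement smaller than a threshold $\beta$, passing it on with its sign reversed. Reflected disagreements cancel over time up to terms of order $\beta^2$, so a small queue or a short moving average can absorb them. The part of a disagreement above $\beta$ does not cancel. But each unit of it dissipates energy of order $\beta$, so its mean is $O(\eta/\beta)$. Measuring disagreement on a logarithmic scale makes all of this independent of the sizes of the rates and weights.

### 4.3 Order-Optimal Control Law

The parameters are a threshold $\beta\in(0,1/8]$, an integer window $h\ge1$, and a constant $C\in[1,3/2]$. Let $[u]_\beta$ denote $u$ clipped to $[-\beta,\beta]$, and define

$$g(u)=-(1-\beta)[u]_\beta,\qquad \Psi(a,m)=m\,e^{g(\log(a/m))}.$$

We call $\Psi(a,m)$ the reflection of $a$ about $m$. For fixed $a>0$, it is a continuous increasing bijection of $(0,\infty)$ in $m$, and it lies within a factor $e^\beta$ of $m$.

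Each link keeps a price $p_\ell$. Each sender keeps a *quote* $a_{f\ell}$, an estimate of its route price, for every link on its route. Initially $p_\ell(0)=W_\ell/\mu_\ell(0)$ and $a_{f\ell}(0)=P_f(0)$. Step $t\ge1$ has four parts.

**1. Link update.** The link receives $w_f$, $L_f$ and $a_{f\ell}(t-1)$ from its flows. For a trial price $p\ge0$ it computes $b_{f\ell}$, $m_{f\ell}$ and an *offer* $x_{f\ell}$ from

$$b_{f\ell}=a_{f\ell}(t-1)+L_f\big(p-p_\ell(t-1)\big),\qquad \Psi\big(a_{f\ell}(t-1),m_{f\ell}\big)=b_{f\ell},\qquad x_{f\ell}=\frac{w_f}{m_{f\ell}}.$$

It sets $p_\ell(t)$ to the smallest $p\ge0$ for which all $b_{f\ell}>0$ and $\sum_{f\ni\ell}x_{f\ell}\le\mu_\ell(t)$. It returns the resulting $b_{f\ell}(t)$ and $x_{f\ell}(t)$.

The total offer is continuous and decreasing in $p$. It tends to 0 as $p\to\infty$, and to infinity when some $b_{f\ell}\downarrow0$. So $p_\ell(t)$ exists, and

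$$\sum_{f\ni\ell}x_{f\ell}(t)\le\mu_\ell(t),\quad\text{with equality if }p_\ell(t)>0. \tag{8}$$

**2. Sender update.** The sender finds the unique $m_f(t)$ with $\sum_{\ell\in f}\Psi(b_{f\ell}(t),m_f(t))=\sum_{\ell\in f}b_{f\ell}(t)$. It sets

$$a_{f\ell}(t)=\Psi\big(b_{f\ell}(t),m_f(t)\big),\qquad \tau_{f\ell}(t)=\log\frac{a_{f\ell}(t)}{m_f(t)}\in[-\beta,\beta].$$

**3. Nominal rate.** The sender saves a *credit* $c_{f\ell}(t)=\frac12(\beta+\tau_{f\ell}(t))\,x_{f\ell}(t)$ out of each offer, for use in the next step. For $t\ge2$ its nominal rate is

$$r_f(t)=\min_{\ell\in f}\big[x_{f\ell}(t)+c_{f\ell}(t-1)-c_{f\ell}(t)\big]>0 .$$

Writing $c_\ell=\sum_{f\ni\ell}c_{f\ell}$, we get from (8) that

$$\sum_{f\ni\ell}r_f(t)\le\mu_\ell(t)+c_\ell(t-1)-c_\ell(t),\qquad 0\le c_\ell(t)\le\beta\mu_\ell(t). \tag{9}$$

**4. Admission.** For $t\ge h+2$, the message that carries the quotes also carries a request $\bar r_f(t)$, the geometric mean of $r_f(t-1),\dots,r_f(t-h)$. Each link compares the total request with the single-link budget (1), and each sender obeys the strictest reply:

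$$R_\ell(t)=\sum_{f\ni\ell}\bar r_f(t),\qquad B_\ell(t)=C\mu_\ell(t)-Q_\ell(t),\qquad s_f(t+1)=\bar r_f(t)\min_{\ell\in f}\min\Big\{1,\frac{B_\ell(t)}{R_\ell(t)}\Big\}.$$

During start-up, for $0\le t\le h+1$, we use $s_f(t+1)=\min_{\ell\in f}w_fB_\ell(t)/W_\ell$.

**Theorem 2.** *For every $L$ there are constants $\sigma_0,K>0$ with the following property. Let $\nu\le\sigma\le\sigma_0$ and $3L\sigma\le d\le\eta^{1/3}$. There are parameters $(\beta,h,C)$, depending only on $(\sigma,\nu,d,L)$, for which the control law satisfies*

$$\bar q(N)\le d,\qquad \bar U(N)\le K\Lambda(d)\qquad\text{for all }N\ge\sigma^{-2}$$

*on every network with routes of at most $L$ links and $(\sigma,\nu)$-regular capacities.*

*Proof.* From here on, $K$ denotes constants that depend only on $L$. We take $\sigma_0$ small enough in terms of $L$, and $N\ge\sigma^{-2}$. In particular, $1\le\sigma\sqrt N\le N\eta$.

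*Delay.* The admission rule ensures $y_\ell(t+1)\le B_\ell(t)$. By induction on $t$,

$$\frac{Q_\ell(t)}{\mu_\ell(t)}\le\Big(\frac{C}{X_\ell(t)}-1\Big)^+,\qquad B_\ell(t)\ge\Big(1-\frac C2\Big)\mu_\ell(t)\ge\frac{\mu_\ell(t)}4 . \tag{10}$$

So all rates are positive, and

$$\bar q(N)\le\tfrac32L\,(C-1+\sigma). \tag{11}$$

*Loss.* The disagreements that the link and the sender reflect in step $t$ are

$$u_{f\ell}(t)=\log\frac{a_{f\ell}(t-1)}{m_{f\ell}(t)},\qquad v_{f\ell}(t)=\log\frac{b_{f\ell}(t)}{m_f(t)} .$$

Put $\Phi(u)=e^u-1-u$ and $D(u)=\Phi(u)-\Phi(g(u))$. Define the dissipation and the error of a flow by

$$D_f(t)=\sum_{\ell\in f}\big[D(u_{f\ell}(t))+D(v_{f\ell}(t))\big],\qquad \epsilon_f(t)=\beta^2+D_f(t)/\beta .$$

Let $\mathcal D=\sum_fw_fD_f$, $\epsilon=\sum_fw_f\epsilon_f$, and $\kappa_\ell=(\log(R_\ell/B_\ell))^+$. The next three lemmas are proved in Appendix B.

**Lemma 4 (dissipation).** *We have $\mathcal D(t)\ge0$ and $\sum_{t=1}^NE\,\mathcal D(t)\le KN\eta$.*

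**Lemma 5 (nominal rates are nearly fair).** *There is a process $V$ with $|V(t)|\le\beta$ such that, for $t\ge2$,*

$$F(t)-\sum_fw_f\log r_f(t)\le V(t)-V(t-1)+K\big(\epsilon(t)+\epsilon(t-1)\big).$$

**Lemma 6 (cost of admission).** *For each link, $\frac1N\sum_{t=h+2}^{N-1}E\kappa_\ell(t)$ is at most*

*(a) $K(\beta/h+\sigma\sqrt h+h\eta)$, if $C=1$;*

*(b) $K\eta/\beta$, if $h=1$ and $C=1+3\beta$.*

During start-up, apply (3) at time $t+1$ with prices $W_\ell/\mu_\ell(t)$. Together with (10), this gives $U(t+1)\le K$. These steps add at most $Kh/N\le Kh\eta$ to $\bar U(N)$. For $t\ge h+2$,

$$U(t+1)\le\frac1h\sum_{j=1}^h\Big[\big(F(t+1)-F(t-j)\big)+\Big(F(t-j)-\sum_fw_f\log r_f(t-j)\Big)\Big]+\sum_\ell W_\ell\kappa_\ell(t).$$

Sum this over $h+2\le t<N$. For each $j$, the terms $F(t+1)-F(t-j)$ telescope to at most $j+1$ differences of $F$ between times in $[0,N]$. By (4) and (5), each such difference has expectation at most $2LN\eta$. The $V$ terms in Lemma 5 also telescope, and Lemma 4 bounds the $\epsilon$ terms. We obtain

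$$\bar U(N)\le K\Big(\beta^2+\frac\eta\beta+h\eta\Big)+\frac1N\sum_\ell W_\ell\sum_{t=h+2}^{N-1}E\kappa_\ell(t). \tag{12}$$

We use one of two settings.

*Averaging.* Take $C=1$, $h=\lceil\min\{\sqrt\eta/\sigma,\eta^{-1/3}\}\rceil$ and $\beta=\sqrt{\eta h}$. The minimum is at least 1, so rounding at most doubles it. Hence

$$\beta^2=h\eta\le2\eta^{2/3},\qquad \sigma\sqrt h\le2\sigma^{1/2}\eta^{1/4},\qquad \frac\eta\beta=\frac\beta h=\sqrt{\frac\eta h}\le\eta^{2/3}+\sigma^{1/2}\eta^{1/4}.$$

By (12) and Lemma 6(a), $\bar U(N)\le K(\eta^{2/3}+\sigma^{1/2}\eta^{1/4})$.

*Buffering.* Take $h=1$, $\beta=d/(9L)$ and $C=1+3\beta$. Since $d\le\eta^{1/3}$, (12) and Lemma 6(b) give $\bar U(N)\le K(\eta^{2/3}+\eta/d)$.

In both settings $\beta\le1/8$, and (11) gives $\bar q(N)\le d$. Choosing the setting with the smaller bound proves the theorem. ∎

**Corollary 1.** *Fix $L\ge2$. Let $\nu\le\sigma\le\min\{\sigma_0,k_0\}$ and $3L\sigma\le d\le k_0\eta^{1/3}$. Consider all networks with routes of at most $L$ links and $(\sigma,\nu)$-regular capacities. The least worst-case loss $\bar U$ of a distributed protocol that guarantees $\bar q\le d$ on these networks lies between $k_1\Lambda(d)$ and $K\Lambda(d)$.*

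## 5 Implications

Throughout this section $L$ is fixed and $\sigma$ is small.

**Random variation does not accumulate across a network.** Independent links that follow the multiplicative model of [7], with factors in $[2/3,3/2]$ and $E\log X=0$, have $\nu\le\sigma^2$. Links with a minimum and a maximum rate can behave the same way. Suppose $\log\mu$ is a stationary symmetric walk with step $\sigma/2$, confined to an interval of constant width. It spends an $O(\sigma)$ fraction of the time at the ends, so $\nu=O(\sigma^2)$. For any network of such independent links, mixed with links of fixed capacity, Theorem 2 gives loss and delay $O(\sigma)$.

**The extra cost of drift comes from decentralization.** Suppose a central controller learns all capacities and queues after one step. It can send the previous fair rates, each multiplied by $\min_{\ell\in f}B_\ell/\mu_\ell$ with $C=1$. By (4), (5) and (10), its loss and delay are $O(\sigma)$ for every $\nu\le\sigma$. In contrast, consider arbitrary traces with $|X-1|\le\sigma$. These are $(\sigma,\sigma)$-regular, and they include the ramp with $\nu=\sigma$. For budgets in the range of Corollary 1, the best distributed guarantee on such traces is $\Theta(\sigma^{2/3})$.

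**Extra delay helps only beyond a threshold.** Within the same range, the optimal worst-case loss keeps the same order until $d$ reaches about $\eta^{3/4}\sigma^{-1/2}$. Beyond that point, the product of loss and delay is $\Theta(\eta)$. If $\nu\ge\sigma^{6/5}$, the threshold lies outside the range, and no budget in the range improves the order of the loss.

## 6 Discussion

**Scope of the model.** All flows share one round trip time, and a link answers after hearing from all its flows in that step. Upstream queues do not reshape traffic. The guarantees are weighted averages over flows and time, so they do not protect each individual flow. The bound is tight in the worst case, and a particular network may be easier.

**Implementation.** A link stores one price between steps, but it must solve a monotone scalar equation over its flows' quotes in each step. The parameters require bounds on $\sigma$ and $\nu$. We have not optimized the constants or evaluated the law on measured traces.

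**Open questions.** We do not determine the tradeoff for budgets much smaller than $\sigma$ or much larger than $\eta^{1/3}$. Other fairness criteria, flow arrivals and departures, and the best dependence on $L$ are also not covered.

## 7 Conclusion

For proportional fairness on routes of bounded length, two statistics of slowly varying links determine the worst-case tradeoff between loss and small queuing delays, up to constant factors. A chain of bottlenecks with one varying link, together with a single-link example, gives the lower bound. A price law based on clipped reflections, with the single-link rule of [7] as its admission budget, meets that bound on every topology. When the drift is at most of the order of the squared volatility, loss and delay of the single-link order are attainable in a network of any size.

## References

[1] A. Beck, A. Nedić, A. Ozdaglar, M. Teboulle. An O(1/k) gradient method for network resource allocation problems. *IEEE Trans. Control of Network Systems*, 2014.

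[2] Y. K. Cheung, R. Cole, N. Devanur. Tatonnement beyond gross substitutes? Gradient descent to the rescue. *STOC*, 2013.

[3] Y. K. Cheung, M. Hoefer, P. Nakhe. Tracing equilibrium in dynamic markets via distributed adaptation. arXiv:1804.08017.

[4] R. Cole, Y. Tao. Balancing the robustness and convergence of tatonnement. arXiv:1908.00844.

[5] F. Criado, D. Martínez-Rubio, S. Pokutta. Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678.

[6] P. Goyal, A. Agarwal, R. Netravali, M. Alizadeh, H. Balakrishnan. ABC: A simple explicit congestion controller for wireless networks. *NSDI*, 2020.

[7] P. Goyal, M. Alizadeh, T. E. Anderson. Optimal congestion control for time-varying wireless links. arXiv:2202.04321.

[8] F. P. Kelly, A. K. Maulloo, D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Operational Research Society*, 1998.

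[9] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

[10] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numerical Analysis*, 1979.

[11] J. Liu, A. Eryilmaz, N. B. Shroff, E. S. Bentley. Heavy-ball: A new approach to tame delay and convergence in wireless network optimization. *INFOCOM*, 2016.

[12] S. H. Low, D. E. Lapsley. Optimization flow control, I: Basic algorithm and convergence. *IEEE/ACM Trans. Networking*, 1999.

[13] J. Marašević, C. Stein, G. Zussman. A fast distributed stateless algorithm for α-fair packing problems. *ICALP*, 2016.

[14] M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE JSAC*, 2006.

[15] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE CDC*, 2010.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

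[17] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, G. B. Giannakis. Time-varying convex optimization: Time-structured algorithms and applications. *Proc. IEEE*, 2020.

[18] A. Thibault, L. Chizat, C. Dossal, N. Papadakis. Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. *Algorithms*, 2021.

[19] J. T. Wen, M. Arcak. A unifying passivity framework for network flow control. *IEEE Trans. Automatic Control*, 2004.

## A Performance Bound Proofs

### A.1 Proof of Lemma 2

In both versions $|X_0-1|\le\omega/n^2$. For the ramp, this is $n^{-3}\le\nu\le\sigma$. For the walk it is $\sqrt\nu/n\le\sigma$, and $|\delta_0|=|Z|(1-\cos\omega)/\mu_0\le\omega^2/n^2=\nu$. With $k_0\le1/3$, both versions are regular.

To bound $\Gamma(t)$, we reverse some signs that are drawn after time $t$. This preserves the law of the process and fixes every $\mathcal F_t$-measurable variable. By the triangle inequality, $\Gamma(t)$ is at least half the expected absolute change in $\frac1n\sum_jZ(t+j)$. The phase is always uniform modulo $2\pi$, so $E|\sin\varphi|=2/\pi$.

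*Walk.* Reverse all later signs, and let $S_j$ be their partial sums. Then

$$\Gamma(t)\ge\frac1{8\pi n}\,E\Big|\frac1n\sum_{j=1}^n\sin(\omega S_j)\Big| .$$

Any linear combination $Y$ of independent fair signs has $EY^4\le3(EY^2)^2$. By Hölder's inequality, $E|Y|\ge(EY^2/3)^{1/2}$ and $E|Y|^3\le\sqrt3\,(EY^2)^{3/2}$. The variance of $\frac1n\sum_jS_j$ is at least $n/3$. Using $|\sin u-u|\le|u|^3/6$ and $\omega^2n\le1$, we get

$$\Gamma(t)\ge\frac{\omega\sqrt n}{8\pi n}\Big(\frac13-\frac{\sqrt3}6\Big)\ge10^{-3}\sqrt{\nu n}.$$

*Ramp.* Let $t_1$ be the first multiple of $n$ with $t_1\ge t$, and put $m=t+n-t_1$. Reverse the sign of the block that starts at $t_1+1$. Since $\sin u\ge5u/6$ on $[0,1]$,

$$\Gamma(t)\ge\frac1{8\pi n}\cdot\frac1n\sum_{j=1}^m\sin\frac jn\ge\frac5{96\pi n}\cdot\frac{m^2}{n^2}.$$

As $t$ varies, $m$ cycles through $1,\dots,n$, and the average of $m^2/n^2$ is at least $1/3$. Hence $\Gamma\ge10^{-3}/n$. ∎

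### A.2 Proof of Lemma 3

Let $J=8d\le1/3$. Let the factors $X(t)$ be independent, equal to each of $1\pm J$ with probability $\sigma^2/(2J^2)$, and equal to 1 otherwise. As in [7], the load $\rho(t)=(Q(t-1)+s(t))/\mu(t-1)$ is independent of $X(t)$, and

$$q(t)=\Big(\frac{\rho(t)}{X(t)}-1\Big)^+,\qquad \frac{I(t)}{\mu(t)}=\Big(1-\frac{\rho(t)}{X(t)}\Big)^+ ,$$

where $I$ is the idle capacity. Put $\alpha_t=P(\rho(t)\ge1+J/2)$. Since $P(X\le1)\ge1/2$, we have $Eq(t)\ge\alpha_tJ/4$. So the upper limit of the averages of $\alpha_t$ is at most $1/2$. The event $X=1+J$ gives

$$E[I(t)/\mu(t)]\ge(1-\alpha_t)\frac{3\sigma^2}{16J}.$$

Finally, $U(t)\ge1-s(t)/\mu(t)=(I(t)-Q(t)+Q(t-1))/\mu(t)$. Since $E[1/X]\ge1$, we have $E[Q(t-1)/\mu(t)]\ge Eq(t-1)$. Therefore

$$\sum_{t\le N}EU(t)\ge\sum_{t\le N}E[I(t)/\mu(t)]-Eq(N).$$

Letting $N\to\infty$ along a sequence on which $Eq(N)$ is bounded gives $\bar U\ge3\sigma^2/(256d)$. ∎

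## B Control Law Proofs

### B.1 Properties of the Reflection

For $|u|\le\beta$ we have $\frac12u^2e^{-\beta}\le\Phi(u)\le\frac12u^2e^\beta$. Since $(1-\beta)^2e^{2\beta}\le1$, it follows that $\Phi(g(u))\le\Phi([u]_\beta)\le\beta^2$ for all $u$. Outside $[-\beta,\beta]$, $\Phi$ grows with $|u|$ at a rate of at least $\beta/2$. Hence

$$D(u)\ge\tfrac\beta2\,(|u|-\beta)^+,\qquad \Phi(u)\le\beta^2+D(u). \tag{13}$$

If $u$ is any of the disagreements $u_{f\ell}(t)$ or $v_{f\ell}(t)$, this gives

$$|u|\le\beta+2\epsilon_f(t),\qquad |u+g(u)|\le\beta^2+(|u|-\beta)^+\le2\epsilon_f(t). \tag{14}$$

Substituting the definitions shows that if $a'=\Psi(a,m)$, then

$$\log a'-\log a=\frac{a'-a}{m}+D\big(\log(a/m)\big). \tag{15}$$

The link update adds $P_f(t)-P_f(t-1)$ to the mean of a flow's quotes, and the sender update preserves that mean. By induction,

$$\frac1{L_f}\sum_{\ell\in f}a_{f\ell}(t)=\frac1{L_f}\sum_{\ell\in f}b_{f\ell}(t)=P_f(t). \tag{16}$$

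So $P_f(t)$ is positive and lies within a factor $e^\beta$ of $m_f(t)$. Also $P_f(t)\le e^{2\beta}a_{f\ell}(t)$ for all $t\ge0$. For $\ell\in f$, this gives

$$p_\ell(t)\le p_\ell(t-1)+b_{f\ell}(t)\le e^{2\beta}a_{f\ell}(t-1)+b_{f\ell}(t).$$

Divide by $m_{f\ell}(t)$, and use $e^u\le2+2\Phi(u)$ and (13):

$$\frac{p_\ell(t)}{m_{f\ell}(t)}\le e^{2\beta}e^{u_{f\ell}(t)}+e^\beta\le K\big(1+D_f(t)\big). \tag{17}$$

### B.2 Proof of Lemma 4

Nonnegativity follows from (13). Define the energy

$$\mathcal E(t)=\sum_\ell p_\ell(t)\mu_\ell(t)+\sum_f\frac{w_f}{L_f}\sum_{\ell\in f}\log\frac{w_f}{a_{f\ell}(t)} .$$

By (16), Jensen's inequality and (3), $\mathcal E(t)\ge F(t)+1$. The rates $w_f/P_f(0)$ are feasible at time 0, so $\mathcal E(0)\le F(0)+L$.

Write $\Delta p_\ell=p_\ell(t)-p_\ell(t-1)$, and define $\Delta\mu_\ell$ similarly. Apply (15) to both reflections. For the sender's reflection, the terms $(a'-a)/m$ sum to zero over the route. So

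$$\sum_f\frac{w_f}{L_f}\sum_{\ell\in f}\log\frac{a_{f\ell}(t)}{a_{f\ell}(t-1)}=\sum_\ell\Delta p_\ell\sum_{f\ni\ell}x_{f\ell}(t)+\sum_f\frac{w_f}{L_f}D_f(t).$$

By (8), $\Delta p_\ell\cdot(\mu_\ell(t)-\sum_fx_{f\ell}(t))\le0$, because a link with slack has new price zero. Therefore

$$\mathcal E(t)-\mathcal E(t-1)\le\sum_\ell p_\ell(t-1)\Delta\mu_\ell-\mathcal D(t)/L. \tag{18}$$

By (8) and (17),

$$p_\ell(t)\mu_\ell(t)\le K\sum_{f\ni\ell}w_f\big(1+D_f(t)\big). \tag{19}$$

This also holds at $t=0$ if we set $D_f(0)=0$. Induction using (18), (19) and $\mathcal E\ge F+1$ shows that $\mathcal E(t)$ and $\mathcal D(t)$ are bounded random variables for each $t$. We may therefore take expectations.

The prices at time $t-1$ are $\mathcal F_{t-1}$-measurable. Using (19), $E|\delta_\ell|\le\nu$ and $|\delta_\ell|\le\sigma$,

$$E\sum_\ell p_\ell(t-1)\Delta\mu_\ell=E\sum_\ell p_\ell(t-1)\mu_\ell(t-1)\delta_\ell(t)\le K\nu+K\sigma E\mathcal D(t-1).$$

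Summing (18) over $t$ gives

$$\Big(\frac1L-K\sigma\Big)\sum_{t=1}^NE\mathcal D(t)\le L+E[F(0)-F(N)]+KN\nu .$$

By (4) and (5), the right side is at most $KN\eta$. For small $\sigma_0$, the coefficient on the left is at least $1/(2L)$. ∎

### B.3 Proof of Lemma 5

Fix a flow $f$ and $t\ge2$. Quantities with no time argument are taken at time $t$, and $\Delta$ denotes the change from $t-1$ to $t$. Put

$$\hat x_f=\frac{w_f}{\sqrt{m_f(t-1)\,m_f(t)}} .$$

**Step 1: the offers agree up to a time difference.** By the definition of the reflections,

$$\begin{aligned}
\log a_{f\ell}(t-1)+\log b_{f\ell}&=2\log m_{f\ell}+u_{f\ell}+g(u_{f\ell}),\\
\log a_{f\ell}(t)+\log b_{f\ell}&=2\log m_f+v_{f\ell}+g(v_{f\ell}).
\end{aligned}$$

Subtract these equations, substitute $\log a_{f\ell}=\log m_f+\tau_{f\ell}$ at both times, and apply (14):

$$\big|\log x_{f\ell}-\log\hat x_f-\tfrac12\Delta\tau_{f\ell}\big|\le2\epsilon_f. \tag{20}$$

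**Step 2: the credits cancel this difference.** Let $\tilde\epsilon_f=\epsilon_f(t)+\epsilon_f(t-1)$. We have

$$\log\frac{x_{f\ell}(t-1)}{x_{f\ell}(t)}=g(u_{f\ell}(t-1))-v_{f\ell}(t-1)+g(v_{f\ell}(t-1))-u_{f\ell}(t).$$

By (14), this is at most $4\beta+2\tilde\epsilon_f$ in absolute value. Using $y-1\ge\log y$ and $\beta^2\le\epsilon_f$,

$$\frac{x_{f\ell}-\Delta c_{f\ell}}{x_{f\ell}}=1-\frac{\Delta\tau_{f\ell}}2+\frac{\beta+\tau_{f\ell}(t-1)}2\Big(\frac{x_{f\ell}(t-1)}{x_{f\ell}(t)}-1\Big)\ge1-\frac{\Delta\tau_{f\ell}}2-K\tilde\epsilon_f .$$

Both the left side and $1-\frac12\Delta\tau_{f\ell}$ are at least $1-\beta$, and the logarithm is increasing and 2-Lipschitz on $[1/2,\infty)$. Also $\log(1-\frac12\Delta\tau_{f\ell})\ge-\frac12\Delta\tau_{f\ell}-\beta^2$. So the logarithm of the left side is at least $-\frac12\Delta\tau_{f\ell}-K\tilde\epsilon_f$. Combining this with (20) and minimizing over $\ell\in f$ gives

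$$\log r_f\ge\log\hat x_f-K\tilde\epsilon_f. \tag{21}$$

**Step 3: the rates $\hat x_f$ are nearly optimal.** Put $\theta_{f\ell}=p_\ell/P_f$, so that $\sum_{\ell\in f}\theta_{f\ell}=1$, and put $\zeta_{f\ell}=\log(P_f/m_{f\ell})$. By (8), $\sum_\ell p_\ell\mu_\ell=\sum_fw_f\sum_{\ell\in f}\theta_{f\ell}e^{\zeta_{f\ell}}$. Also $\log x_{f\ell}=\log(w_f/P_f)+\zeta_{f\ell}$. Thus (3) becomes

$$F(t)\le\sum_fw_f\sum_{\ell\in f}\theta_{f\ell}\big(\log x_{f\ell}+\Phi(\zeta_{f\ell})\big). \tag{22}$$

We claim that $\theta_{f\ell}\Phi(\zeta_{f\ell})\le K\epsilon_f$. Since $\zeta_{f\ell}=\log(P_f/m_f)-v_{f\ell}+g(u_{f\ell})$, we have $|\zeta_{f\ell}|\le3\beta+2\epsilon_f$. There are three cases.

* If $\epsilon_f\le\beta$, then $|\zeta_{f\ell}|\le5\beta$ and $\Phi(\zeta_{f\ell})\le K\beta^2\le K\epsilon_f$.
* If $\epsilon_f>\beta$ and $\zeta_{f\ell}\le1$, then $\Phi(\zeta_{f\ell})\le|\zeta_{f\ell}|\le5\epsilon_f$.
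* If $\epsilon_f>\beta$ and $\zeta_{f\ell}>1$, then $\epsilon_f>1/5$. By (17), $\theta_{f\ell}\Phi(\zeta_{f\ell})\le p_\ell/m_{f\ell}\le K(1+D_f)\le K\epsilon_f$.

We also claim that $\sum_{\ell\in f}|\Delta\theta_{f\ell}|\le K(\beta+\epsilon_f)$. The sum is at most 2, so we may assume $\epsilon_f\le1$. By (14), $|\log(b_{f\ell}/a_{f\ell}(t-1))|\le2\beta+2\epsilon_f$. Hence

$$|\Delta p_\ell|=|b_{f\ell}-a_{f\ell}(t-1)|/L_f\le K(\beta+\epsilon_f)\,b_{f\ell}/L_f .$$

The claim follows from (16) and the inequality $\sum_{\ell\in f}|\Delta\theta_{f\ell}|\le2\sum_{\ell\in f}|\Delta p_\ell|/P_f$.

Define $V_f=\frac12\sum_{\ell\in f}\theta_{f\ell}\tau_{f\ell}$ and $V=\sum_fw_fV_f$, so that $|V|\le\beta$. The second claim gives

$$\frac12\sum_{\ell\in f}\theta_{f\ell}\Delta\tau_{f\ell}=\Delta V_f-\frac12\sum_{\ell\in f}\tau_{f\ell}(t-1)\Delta\theta_{f\ell}\le\Delta V_f+K\beta(\beta+\epsilon_f)\le\Delta V_f+K\epsilon_f .$$

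Substituting this, the first claim and (20) into (22) gives $F(t)\le\sum_fw_f\log\hat x_f+\Delta V+K\epsilon(t)$. Together with (21), this proves the lemma. ∎

### B.4 Proof of Lemma 6

Fix a link and drop its index.

**(a)** By Hölder's inequality, $R(t)\le\prod_{i=t-h}^{t-1}\big(\sum_fr_f(i)\big)^{1/h}$, where the sum is over the link's flows. Put $\tilde c=c/\mu\in[0,\beta]$. By (9),

$$\log\sum_fr_f(i)\le z(i)+\tilde c(i-1)-\tilde c(i)+\beta\,|1/X(i)-1| .$$

With $C=1$, (10) gives $Q(t)/\mu(t)\le\min\{\frac12,\frac32|X(t)-1|\}$, and so $\log B(t)\ge z(t)-3|X(t)-1|$. The $\tilde c$ terms telescope over the window. By (5),

$$E\kappa(t)\le\sigma\sqrt h+h\eta+\beta/h+K\sigma .$$

**(b)** For $t\ge3$, define the projected backlog and the rejected traffic by

$$A(t)=Q(t)+R(t)-\mu(t),\qquad G(t)=\big(R(t)-B(t)\big)^+=\big(A(t)-3\beta\mu(t)\big)^+ .$$

By (10), $\kappa\le G/B\le4G/\mu$. Put

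$$\xi(t)=\frac{A(t)+c(t-1)}{\mu(t)},\qquad \xi'(t)=\Big(\xi(t)-\frac{G(t)}{\mu(t)}\Big)^+ .$$

Since $0\le c(t-1)\le\frac32\beta\mu(t)$, we have $\xi'\le\frac92\beta$, and $\xi'\ge3\beta$ whenever $G>0$. Let $H(\xi)=((\xi-2\beta)^+)^2$. This function is convex with $H'(3\beta)=2\beta$, so

$$H(\xi'(t))\le H(\xi(t))-2\beta\,G(t)/\mu(t). \tag{23}$$

Write $\Delta=\mu(t+1)-\mu(t)$. The admission rule gives $y(t+1)\le R(t)-G(t)$, so $Q(t+1)\le(A(t)-G(t)-\Delta)^+$. Since $h=1$, (9) gives $R(t+1)+c(t)\le\mu(t)+c(t-1)$. Adding these inequalities,

$$A(t+1)+c(t)\le\max\big\{\mu(t)\xi'(t)-2\Delta,\ \ c(t-1)-\Delta\big\}.$$

Divide by $\mu(t+1)$ and put $Y=1-1/X(t+1)$:

$$\xi(t+1)\le\max\big\{\xi'(t)-(2+\xi'(t))Y,\ \ \tfrac32\beta-(1+\tfrac32\beta)Y\big\}.$$

Since $Y=(X-1)-(X-1)^2/X$, we have $|E[Y\mid\mathcal F_t]|\le|\delta(t+1)|+\frac32\sigma^2$. Also $EY^2\le\frac94\sigma^2$.

The function $H$ is nonnegative and nondecreasing, so $H(\xi(t+1))$ is at most the sum of its values at the two entries of the maximum. Its value at the second entry is at most $KY^2$. For the first entry, use $H(\xi+s)\le H(\xi)+H'(\xi)s+s^2$ and $0\le H'(\xi'(t))\le5\beta$. Since $\xi'(t)$ is $\mathcal F_t$-measurable,

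$$EH(\xi(t+1))\le EH(\xi'(t))+K\eta .$$

Combine this with (23) and sum over $t$. By (9) and (10), $H(\xi(3))\le K$. Hence

$$2\beta\sum_{t=3}^{N-1}E\big[G(t)/\mu(t)\big]\le K+KN\eta\le KN\eta ,$$

and the bound follows from $\kappa\le4G/\mu$. ∎
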